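# Stimulus Sampling Theory for a Continuum of Stimuli: Near-Optimal Learning and Exact Asymptotes on Resistive Spaces

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

This paper develops a theory of all-or-none learning for experiments in which both stimuli and responses range over a continuum. Suppes [16] carried the stimulus sampling theory of Estes [10] over to a continuum of responses. He handled discrimination by giving each of finitely many stimuli an element of its own, and he closed by observing that a continuum of stimuli would call for basic changes. The difficulty is that a finite stock of elements must somehow be spread over the continuum. We ask whether conditioning alone can spread them well, in a subject who does not count, does not average, and knows nothing of the schedule.

In the theory given here each of $N$ elements holds the *trace* of one past stimulus, together with the reinforcement that followed it. A trial runs as follows:

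stimulus presented → one element sampled → response → reinforcement → with probability $\theta$, the sampled element is overwritten.

The one essential new postulate concerns sampling. Excitation diffuses from the presented stimulus until it reaches a trace. This makes sense on any *resistive* space, a class which includes intervals, circles, trees and networks. The *error* on a trial is the distance from the presented stimulus to the sampled trace. We prove the following.

1. On a bounded resistive space, for every sequence of stimuli, the expected total error is at most $2N/(N-k+1)$ times that of the best $k\le N$ fixed prototypes chosen with hindsight, plus a term independent of the number of trials. Thus $2k$ elements come within a factor 4 of the best $k$ prototypes. The constant is exact for this learner. A variant of the sampling axiom gives a bound of the same kind in Euclidean cubes, with constants depending on the dimension.

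2. For independent, identically distributed stimuli on a bounded resistive space, the process of traces is reversible and has an explicit determinantal asymptote. We bound its rate of convergence. The asymptotic mean response differs from a penalized least squares regression by an operator of trace at most one.

3. On an interval with a smooth positive presentation density, as $N\to\infty$, the traces are allocated by the square root of that density and generalization obeys Shepard's exponential law [14]. Under uniform presentation from a naive start, the average error over $T\ge1/\theta$ trials has order $(\theta T)^{-1/3}+1/N$.

Several ingredients come from elsewhere. Classical stimulus sampling accounts of generalization take the overlap between stimuli as given [3], and Shepard [13] explained it by diffusion of traces. With $\theta=1$ our traces move as the servers do in the random-walk algorithm of Coppersmith, Doyle, Raghavan and Snir [8]. Their comparison with $N$ moving servers yields a factor $2N$ against fixed prototypes, and we borrow from them the sum of pairwise distances as part of a potential. The ratio $N/(N-k+1)$ is familiar from paging [15]. Server policies for a known distribution of requests are studied in [9, 17], and the nearest-server rule on a circle in [1]. Online clustering methods such as [6] keep auxiliary records and a growing stock of centers.

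The distribution that turns out to be our asymptote has been studied for its own sake, as the law of the roots of a random forest [4] and as volume sampling [5]. Its link with penalized least squares is in [12]. What appears to be new is the bound for arbitrary schedules, the fact that a learning process which never evaluates the stimulus distribution produces this asymptote, and the rate at which it does so.

Section 2 states the axioms. Section 3 treats arbitrary schedules, Section 4 noncontingent ones, and Section 5 the interval. Standard facts about networks are proved in the Appendix. No data are analyzed, but the reader may think of a subject who hears a tone of varying pitch and then sets a pointer to predict where a light will appear.

## 2. Axioms.

The stimuli form a separable metric space $(S,R)$ of diameter at most $D$. We assume that it is *resistive*. This means that every finite $V\subset S$ carries symmetric conductances $c_V(s,t)\ge0$, for $s\ne t$, which make it a connected electrical network with effective resistances $R(s,t)$. The conductances are then unique. We put $c_V(s)=\sum_t c_V(s,t)$, and we write $V+s$ and $V-s$ for adjoining and removing a point.

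Examples are an interval with $R(s,t)=|s-t|$, a tree with its path metric, and a circle of length one with $R=v(1-v)$ for points an arc $v$ apart. Ultrametric spaces are resistive because their finite subsets embed in trees.

CONDITIONING AXIOMS

**C1.** On each trial, each element $i=1,\dots,N$ has a trace $u_i\in S$ and a smearing distribution $K(\cdot\,;z_i)$ over responses, determined by its mode $z_i$.

**C2.** If $s$ is presented and $y$ is reinforced, the pair $(u_i,z_i)$ of the sampled element becomes $(s,y)$ with probability $\theta>0$. Otherwise it stays as it was.

**C3.** The other elements do not change.

**C4.** Whether conditioning is effective is independent of all earlier events.

SAMPLING AXIOMS

**S1.** One element is sampled per trial.

**S2.** Let $u$ be the set of traces and $s$ the presented stimulus. If $s\in u$, the trace $s$ is retrieved. Otherwise $t\in u$ is retrieved with probability
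$$p(t)=c_{u+s}(s,t)/c_{u+s}(s).$$
The sampled element is chosen uniformly among those bearing the retrieved trace.

**S3.** Given the traces and the stimulus, sampling is independent of all earlier events.

RESPONSE AXIOMS

**R1.** If element $i$ is sampled, the response has distribution $K(\cdot\,;z_i)$.

**R2.** Given $z_i$, the response is independent of all earlier events.

For $N=1$ this is the one-element model of [16]. For finite $S$ with one trace at each point it is the discrimination model of that paper.

On an interval, S2 says that a stimulus between adjacent traces $a<b$ retrieves $b$ with probability $(s-a)/(b-a)$, and otherwise retrieves $a$. This form is forced by an independence of path assumption, through the classical argument for scale functions. Let $p(a,s,b)$ be the probability that excitation from $s$ reaches $b$ before $a$. Suppose that it starts afresh at each intermediate point, so that for $a<s<t<b$
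$$p(a,s,b)=p(a,s,t)\,p(a,t,b),\qquad 1-p(a,t,b)=[1-p(s,t,b)][1-p(a,s,b)].$$
Suppose also that $\chi(s)=p(0,s,1)$ increases strictly from 0 to 1. The first equation gives $p(0,s,b)=\chi(s)/\chi(b)$. The second then gives $p(a,s,b)=[\chi(s)-\chi(a)]/[\chi(b)-\chi(a)]$, which is S2 on the scale $\chi$.

We write $s_n$ for the stimulus on trial $n$ and $U_n$ for the retrieved trace. To see how these govern responses, let the stimuli be chosen without regard to the subject's history. Let the reinforcement following $s$ be drawn from $F(\cdot\mid s)$, and let each initial mode be drawn from $F(\cdot\mid u_i)$. An element reserved for $s$ would give Suppes's asymptotic response distribution
$$r^*(\cdot\mid s)=\int K(\cdot\,;y)\,dF(y\mid s).$$
Since the traces move without reference to the reinforcements, our subject has the response distribution
$$r_n(\cdot\mid s)=E\,[\,r^*(\cdot\mid U_n)\mid s_n=s\,].\tag{1}$$
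Hence, if $r^*$ is Lipschitz in $s$ for total variation, a bound on $E\,R(s_n,U_n)$ bounds the mean distance from $r_n$ to $r^*$. We may therefore concentrate on the traces.

We need four facts about networks. Sums over $\{s,t\}$ run over unordered pairs in $V$, and
$$\mathcal E_V(f)=\sum_{\{s,t\}}c_V(s,t)[f(s)-f(t)]^2.$$

**(F1)** There is a map $\xi$ from $S$ to a Hilbert space with $R(s,t)=\|\xi(s)-\xi(t)\|^2$.

**(F2)** With $u,s,p$ as in S2, put $\eta=\xi(s)-\sum_t p(t)\xi(t)$. The function $g(a)=\langle\eta,\xi(a)-\xi(t)\rangle$ is the same for all $t\in u$. It vanishes on $u$ and is nonnegative on $S$. The value $g(s)$, also written $G(s,u)$, is the squared distance from $\xi(s)$ to the affine hull of $\xi(u)$. For $s\notin u$ it equals $1/c_{u+s}(s)$.

**(F3)** Let $W(V)$ be the Gram determinant of the vectors $\xi(s)-\xi(o)$, $s\in V-o$. It is positive and independent of $o\in V$. Whenever the sets on the left are nonempty,
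$$W(V-s)=W(V)c_V(s),\qquad W(V-s-t)=W(V)[c_V(s)c_V(t)-c_V(s,t)^2].$$

**(F4)** We have $\sum_{\{s,t\}}c_V(s,t)R(s,t)=|V|-1$. Also $c_V(s,t)R(s,t)\le1$ and $[f(s)-f(t)]^2\le R(s,t)\,\mathcal E_V(f)$.

## 3. General Theorems.

In this section the initial state is arbitrary, and $s_n$ may depend in any way on the preceding trials. For a finite set $A$, put $d(s,A)=\min_{a\in A}R(s,a)$.

**Theorem 1.** (Comparison Theorem) *For every fixed set $A\subset S$ of $k\le N$ points and every $T$,*
$$E\sum_{n=1}^T R(s_n,U_n)\le\frac{2N}{N-k+1}\,E\sum_{n=1}^T d(s_n,A)+\frac{N^2kD}{\theta(N-k+1)}.\tag{2}$$

*Proof:* Fix the traces and the stimulus $s$. Let $C=\sum_tp(t)R(s,t)$ be the mean error, and for $a\in S$ put
$$h(a)=R(s,a)-\sum_tp(t)R(t,a).$$
Average over $t$ the identity
$$R(t,a)=R(t,s)+R(s,a)+2\langle\xi(t)-\xi(s),\,\xi(s)-\xi(a)\rangle.$$
The result is
$$h(a)=H-2g(a),\qquad\text{where } H=2g(s)-C.\tag{3}$$
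By (F2), $h=H$ at every trace and $h\le H$ everywhere. The triangle inequality gives a second bound,
$$h(a)\le 2R(s,a)-C,\qquad\text{equivalently}\qquad g(a)\ge g(s)-R(s,a).\tag{4}$$

Let $\Psi=\sum_i\sum_{a\in A}R(u_i,a)$ and $\Omega=\sum_{i<j}R(u_i,u_j)$. Write $\Delta$ for the mean change on the trial, given that conditioning is effective. Using (4) at the point of $A$ nearest to $s$, and $h\le H$ at the others, we have
$$\Delta\Psi=\sum_{a\in A}h(a)\le(k-1)H+2d(s,A)-C.$$
When an element moves from $t$ to $s$, $\Omega$ changes by $\sum_j[R(s,u_j)-R(t,u_j)]-R(s,t)$, the sum running over all $N$ elements. Hence $\Delta\Omega=NH-C$.

The quantity $H$ therefore cancels from $\Phi=N\Psi-(k-1)\Omega$, and
$$\Delta\Phi\le 2N\,d(s,A)-(N-k+1)\,C.$$
The triangle inequality gives $k\Omega\le(N-1)\Psi$, so $0\le\Phi\le N^2kD$. The mean change of $\Phi$ on a trial is $\theta\,\Delta\Phi$. Summing over trials yields (2). Q.E.D.

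Sampling the nearest trace would not do. With one trace at 0, the others at 1, and stimuli alternating between 0 and $1/3$, a single element would move back and forth forever, although two prototypes make no error.

We shall also use a second potential. Let weights $w_a\ge0$, on finitely many points, add up to the number of elements, and put
$$\Phi_w=\Big\|\sum_i\xi(u_i)-\sum_aw_a\xi(a)\Big\|^2.$$
Effective conditioning adds to the vector inside the norm an increment of mean $\eta$ and mean square $C$. By (F2),
$$\Delta\Phi_w=C-2\sum_aw_a\,g(a).\tag{5}$$

The Euclidean plane is not resistive, so stimuli of several dimensions need one more step. Let error be measured by a function $\rho(s,t)\ge0$. Suppose there are ultrametrics $R_1,\dots,R_L$ on $S$, bounded by $D$, such that
$$\rho\le R_l\ \text{ for all } l,\qquad \min_lR_l\le\alpha\rho.\tag{6}$$
Divide the elements into $L$ groups of $m$, and replace S2 by the following axiom.

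**S2′.** If $s$ is a trace, an element bearing it is sampled. Otherwise a trace $t$ of group $l$ is retrieved with probability proportional to the conductance between $s$ and $t$ in the $R_l$-network on $s$ and the traces of that group.

**Theorem 2.** *Assume (6) and S2′, with $N=Lm\ge2L^2k$. For every fixed set $A$ of $k$ points,*
$$E\sum_{n=1}^T\rho(s_n,U_n)\le4L\alpha\,E\sum_{n=1}^T\min_{a\in A}\rho(s_n,a)+\frac{N^2D}{\theta}.$$
*For the cube $[0,1)^d$ with $\rho=|s-t|^r$, $r>0$, condition (6) holds with $L\le d+2$, $\alpha=(2L\sqrt d)^r$ and $D=(2\sqrt d)^r$.*

*Proof:* In an ultrametric space $C\le2g(s)$. Indeed, if $t$ is the trace farthest from $s$, then $R(t',t)\le R(s,t)$ for all traces $t'$. Thus $H=h(t)\ge0$, and (3) applies.

Attach a subscript $l$ to quantities computed in group $l$. If $s$ is not a trace, put $\Lambda=\sum_l1/g_l(s)$. By (F2), group $l$ is chosen with probability $1/(\Lambda g_l(s))$, and S2 holds within it. So the mean error is at most $2L/\Lambda$.

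Let $\Phi$ be the sum over the groups of $\Phi_w$, with $w_a=m/k$ on $A$. Then $0\le\Phi\le Lm^2D$. Let $a\in A$ minimize $\rho(s,a)$, and choose $l$ with $R_l(s,a)\le\alpha\rho(s,a)$. In (5) discard all negative terms except the one belonging to this $a$ and this $l$. Using (4), then $\Lambda g_l(s)\ge1$ and $2L\le m/k$, we obtain
$$\Delta\Phi\le\frac{2L}{\Lambda}-\frac{2m}{k}\cdot\frac{g_l(s)-R_l(s,a)}{\Lambda g_l(s)}\le\frac mk\Big[2\alpha\rho(s,a)-\frac1\Lambda\Big].$$
If $s$ is a trace, the final inequality and the bound on the error both hold with $1/\Lambda=0$. Summing over trials,
$$E\sum_n\frac1{\Lambda_n}\le2\alpha\,E\sum_n\min_{a}\rho(s_n,a)+\frac{kLmD}{\theta}.$$
Multiplying by $2L$ proves the first assertion.

For the cube we use Chan's shifted grids [7]. Let $L$ be the odd one of $d+1$ and $d+2$. Translate the cube by $(l-1)/L$ in every coordinate. Let $R_l(s,t)$ be the $r$th power of the diameter of the smallest dyadic subcube of $[0,2)^d$ containing both translated points. This is an ultrametric, and it dominates $\rho$.

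Let $\delta>0$ be the largest difference between corresponding coordinates of $s$ and $t$. It suffices to find a translation for which they share a dyadic cube of side at most $2L\delta$. If $L\delta\ge1$, the whole cube serves. Otherwise choose $j\ge0$ with $L\delta<2^{-j}\le2L\delta$. On any axis, the division points of level $j$ for the various translations are distinct multiples of $2^{-j}/L$, because $L$ is odd. So at most one translation separates $s$ and $t$ along that axis. Since $L>d$, some translation separates them along none. Q.E.D.

## 4. Noncontingent Presentation.

We return to S2. Let the stimuli be independent with a common distribution $\mu$. Assume that $N\ge2$, that the support of $\mu$ has more than $N$ points, and that the initial traces are distinct. They remain distinct, and their set $u$ is a Markov process.

For sets of $j$ points, $dV$ or $du$ denotes the measure $\mu^j/j!$, with integrands set to zero when two points coincide. Put $Z_j=\int W(V)\,dV$ over such sets.

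**Theorem 3.** (Asymptotic Distribution) *The process of traces is reversible with respect to*
$$\pi(du)=W(u)\,du/Z_N.$$
*Under $\pi$ the joint distribution of the stimulus $s$ and the retrieved trace $U$ is symmetric.*

*Proof:* For $s\notin u$ put $V=u+s$. By S2 and (F3),
$$W(u)\,p(t)=W(V)\,c_V(s,t).$$
Hence, for every $J\ge0$ which vanishes when its last two arguments agree,
$$E\,J(u,s,U)=\frac1{Z_N}\int_{|V|=N+1}W(V)\sum_{s\ne t\in V}c_V(s,t)\,J(V-s,s,t)\,dV.\tag{7}$$
The weight is symmetric in $s$ and $t$. Interchanging them reverses the transition from $V-s$ to $V-t$. Q.E.D.

For the rate of convergence, let
$$\varepsilon=\inf_{|w|=N-1}\int G(s,w)\,d\mu(s).$$
By (F2) and (F4), $G(s,w)\ge d(s,w)/(N-1)$. No $N-1$ points can be close to each of $N$ fixed points of the support, so $\varepsilon>0$.

We use a theorem of Anari, Liu, Oveis Gharan and Vinzant [2], in the following special case. Let a distribution on the $N$-subsets of a finite set be proportional to the principal minors of a positive semidefinite matrix. Consider the chain which deletes a uniformly chosen point, then adds a point with probability proportional to the weight of the resulting set. This chain has spectral gap at least $1/N$.

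**Theorem 4.** (Convergence Theorem) *The process of traces has spectral gap at least $\theta\varepsilon/(N^2D)$ in $L^2(\pi)$. If $\theta<1$, it converges to $\pi$ in total variation from every initial distribution absolutely continuous with respect to $\pi$. This includes the case in which the initial traces are the first $N$ distinct stimuli drawn from $\mu$.*

*Proof:* For a bounded function $f$ of $N$-sets, put $f_V(s)=f(V-s)$. By (7) the Dirichlet form of the process is $\theta\mathcal D(f)$, where
$$\mathcal D(f)=\frac1{Z_N}\int W(V)\,\mathcal E_V(f_V)\,dV.$$
We must show that
$$\varepsilon\operatorname{Var}_\pi f\le N^2D\,\mathcal D(f).\tag{8}$$

First let $\mu$ have finite support. Subtracting one of the vectors $(\sqrt\tau,\xi(s))$ from the others shows that
$$\det\,[\tau+\langle\xi(s),\xi(t)\rangle]_{s,t\in V}=\det\,[\langle\xi(s),\xi(t)\rangle]_{s,t\in V}+\tau W(V).\tag{9}$$
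Thus $\pi$ is a limit, as $\tau\to\infty$, of distributions to which the quoted theorem applies. Since $W(w+s)=W(w)G(s,w)$, the total weight of the additions to $w$ is at least $\varepsilon W(w)$. The quoted gap therefore gives
$$\varepsilon\operatorname{Var}_\pi f\le\frac1{Z_N}\int\sum_{\{s,t\}}\frac{W(V-s)\,W(V-t)}{W(V-s-t)}\,[f_V(s)-f_V(t)]^2\,dV.$$

Put $Q=c_V(s)c_V(t)-c_V(s,t)^2$. By (F3) the fraction equals $W(V)[1+c_V(s,t)^2/Q]$. Moreover
$$\frac{c_V(s,t)}{Q}\le\frac{c_V(s)}{Q}=\frac{W(V-s)}{W(V-s-t)}=G(t,V-s-t)\le D.$$
Together with (F4), this bounds the sum over pairs by
$$W(V)\Big[\binom{N+1}{2}+1\Big]D\,\mathcal E_V(f_V)\le N^2D\,W(V)\,\mathcal E_V(f_V),$$
which proves (8).

For general $\mu$, apply (8) to the empirical distributions of an independent sample. The integrands defining $Z_N$, the variance and $\mathcal D$ are bounded, since $W(V)c_V(s,t)\le W(V-s)\le D^{N-1}$. These quantities converge almost surely by the strong law for U-statistics. By (F2) the functions $G(\cdot,w)$ are uniformly bounded and equicontinuous. Their integrals therefore converge uniformly in $w$, so $\varepsilon$ converges too. Hence (8) holds for $\mu$.

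On functions of mean zero, the transition operator now has its spectrum in $[1-2\theta,\ 1-\theta\varepsilon/(N^2D)]$. For $\theta<1$ this gives convergence from initial densities in $L^2(\pi)$, and these are dense in $L^1(\pi)$. The last assertion holds because $W>0$. Q.E.D.

We next compute the asymptotic behavior. On the functions of mean zero in $L^2(\mu)$, define a positive operator $\Gamma$ of finite trace by
$$\langle f,\Gamma f\rangle=\Big\|\int f\xi\,d\mu\Big\|^2=-\tfrac12\iint R(s,t)f(s)f(t)\,d\mu\,d\mu.$$
Let $\varphi_j$ be a complete orthonormal system of eigenfunctions, with eigenvalues $\sigma_j$, and put $f_j=\langle f,\varphi_j\rangle$. Let $e_i$ be the $i$th elementary symmetric function of the eigenvalues, and $e_i^{(j)}$ the same with $\sigma_j$ omitted.

Once Theorem 3 is known, the next formulas are close relatives of those in [4, 5]. We derive them directly.

**Theorem 5.** (Asymptotic Response Theorem) *Let the traces have distribution $\pi$, and put $\lambda=e_N/e_{N-1}$. Then*
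$$E\,R(s,U)=2N\,Z_{N+1}/Z_N=2N\lambda,\tag{10}$$
*and for $f\in L^2(\mu)$,*
$$E[f(U)\mid s]=\int f\,d\mu+\sum_ja_jf_j\varphi_j(s),\qquad a_j=\frac{\sigma_j\,e^{(j)}_{N-2}}{e_{N-1}}.\tag{11}$$
*The differences $\sigma_j/(\sigma_j+\lambda)-a_j$ are nonnegative, and their sum is at most 1.*

*Proof:* The first equality in (10) follows from (7) and (F4).

Translate $\xi$ to have mean zero. The kernel $\tau+\langle\xi(s),\xi(t)\rangle$ then has eigenvalues $\tau,\sigma_1,\sigma_2,\dots$. By Fredholm's expansion, the integral of the left side of (9) over $i$-sets is $e_i+\tau e_{i-1}$. Hence
$$Z_i=e_{i-1}.\tag{12}$$
This proves (10). Since $Z_{N+1}>0$, it also shows that at least $N$ eigenvalues are positive.

The derivation of (12) applies to any square-integrable map into a Hilbert space. Let $f$ have mean zero, and adjoin to $\xi$ the coordinate $\sqrt\tau f$. Then $\Gamma$ becomes $\Gamma+\tau f\otimes f$, and $e_N$ increases by $\tau\sum_jf_j^2e^{(j)}_{N-1}$. The inverse of the Gram matrix in (F3) is the matrix of $\mathcal E_V$ (see the Appendix). So, by the formula for a determinant under a change of rank one, $W(V)$ is multiplied by $1+\tau\mathcal E_V(f)$. Comparing coefficients of $\tau$ in (12), with $i=N+1$, gives
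$$\int W(V)\,\mathcal E_V(f)\,dV=\sum_jf_j^2\,e^{(j)}_{N-1}.$$

Let $Mf(s)=E[f(U)\mid s]$. By Theorem 3, $M$ is a self-adjoint contraction which fixes constants. By (7) the left side above equals
$$\tfrac12Z_N\,E[f(s)-f(U)]^2=e_{N-1}\langle f,f-Mf\rangle.$$
Polarization gives $M\varphi_j=(1-e^{(j)}_{N-1}/e_{N-1})\varphi_j$, which is (11).

Finally fix $j$ and write $b_i=e_i^{(j)}$, so that $e_i=b_i+\sigma_jb_{i-1}$. Newton's inequality $b_Nb_{N-2}\le b_{N-1}^2$ implies
$$b_N/b_{N-1}\le\lambda\le b_{N-1}/b_{N-2}.$$
Consequently
$$a_j=\frac{\sigma_jb_{N-2}}{e_{N-1}}\le\frac{\sigma_j}{\sigma_j+\lambda}\le\frac{\sigma_jb_{N-1}}{e_N}.$$
Summed over $j$, the left member gives $N-1$ and the right member gives $N$. Q.E.D.

By (1), formula (11) gives the asymptotic probability of any set $B$ of responses, on taking $f(s)=r^*(B\mid s)$. The multipliers $\sigma_j/(\sigma_j+\lambda)$ are those of penalized least squares. On an interval with a positive presentation density, they carry $f$ to the function $v$ which minimizes
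$$\int(f-v)^2\,d\mu+\lambda\int v'(s)^2\,ds.$$
So a subject who only overwrites single traces behaves in the mean almost as if he fitted a smoothing spline. The smoothing constant is fixed by $N$ and $\mu$.

**Corollary.** *Let $q_k=\inf_{|A|=k}\int d(s,A)\,d\mu$. Under $\pi$, for $k\le N$,*
$$q_N\le E\,R(s,U)\le\frac{2N}{N-k+1}\,q_k.$$
*For each $N$ and $k$, no smaller constant is valid on all resistive spaces, here or in Theorem 1.*

*Proof:* The lower bound holds because $s$ is independent of the $N$ traces. The upper bound is (2) divided by $T$, as $T\to\infty$.

For the last assertion, take a tree with $k$ hubs at mutual distance $B$, each carrying $m$ leaves at distance 1. Let $\mu$ be uniform on the leaves, so that the hubs give $q_k\le1$. Here $\Gamma$ has $k-1$ eigenvalues equal to $1/(km)+B/(2k)$ and $km-k$ equal to $1/(km)$. As $B\to\infty$,
$$\lambda\to\frac{km-N}{km\,(N-k+1)}.$$
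Now let $m\to\infty$ and use (10). Q.E.D.

## 5. Discrimination on an Interval.

Let $S=[0,1]$ and $R(s,t)=|s-t|$. We may take $\xi(s)$ to be the indicator of $[0,s)$ in $L^2[0,1]$. For ordered traces this gives $W(u)=\prod_i(u_{i+1}-u_i)$.

Suppose that $\mu$ has a positive, twice continuously differentiable density $\omega$ on $[0,1]$, and put
$$\kappa=\int_0^1\sqrt\omega,\qquad\psi(s)=\frac1\kappa\int_0^s\sqrt\omega.$$

**Theorem 6.** (Generalization Theorem) *Let the traces have distribution $\pi$, and let $N\to\infty$ with $\omega$ fixed.*

(i) *The distribution of $(\psi(u_1),\dots,\psi(u_N))$ is within $O(1/N)$, in total variation, of that of the first, third, …, last order statistics of $2N-1$ independent uniform points.*

(ii) *For a fixed test stimulus $s\in(0,1)$, the variable $2N[\psi(U)-\psi(s)]$ converges in distribution to the density $\frac12e^{-|v|}$.*

(iii) *For a stimulus drawn from $\mu$, $\ E|s-U|=\dfrac{\kappa^2}{2N}\,[1+O(1/N)]$.*

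*Proof:* Put $v_i=\psi(u_i)$. Since $\omega=\kappa^2\psi'^2$, the measure $W(u)\prod_i\omega(u_i)\,du_i$ becomes
$$\kappa^{2N}\sqrt{\psi'(u_1)\psi'(u_N)}\ \prod_{i<N}\Big[(u_{i+1}-u_i)\sqrt{\psi'(u_i)\psi'(u_{i+1})}\Big]\,dv.$$
Consider the average of $\psi'$ over a gap and the geometric mean of its values at the two ends. Each differs from the value at the midpoint by a term of the order of the squared gap. The measure therefore equals
$$\kappa^{2N}\sqrt{\psi'(0)\psi'(1)}\ e^{O(\zeta)}\prod_{i<N}(v_{i+1}-v_i)\,dv,$$
where
$$\zeta=v_1+(1-v_N)+\sum_{i<N}(v_{i+1}-v_i)^2\le1$$
and the implied constant depends only on $\omega$.

The order statistics in (i) have density $(2N-1)!\prod_i(v_{i+1}-v_i)$. Under this density $E\zeta=O(1/N)$. Since $e^{O(\zeta)}=1+O(\zeta)$, we obtain (i), and also
$$Z_N=\frac{\kappa^{2N}\sqrt{\psi'(0)\psi'(1)}}{(2N-1)!}\,[1+O(1/N)].$$
Part (iii) now follows from (10).

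For (ii) we may use the order statistics. With $m=2N-1$, the density for two adjacent traces to lie at $v<v'$ is
$$\tfrac12m(m-1)(m-2)(v'-v)\big[(1-v'+v)^{m-3}+(1-v'-v)^{m-3}\big].$$
Put $v=\psi(s)-a/(2N)$ and $v'=\psi(s)+b/(2N)$. The density of $(a,b)$ tends to $\frac12(a+b)e^{-a-b}$ on the positive quadrant. This limit has integral one, so the convergence holds in $L^1$. By S2 the probability of retrieving the right-hand trace tends to $a/(a+b)$. Integrating over $a$ gives $\frac12e^{-b}$, and the left side is symmetric. Q.E.D.

Neither the exponential gradient nor the scale $\psi$ appears in the axioms. By Zador's theorem [11], $q_N\sim\kappa^2/(4N)$. So in this case the subject's error is asymptotically exactly twice that of the best arrangement of the same number of prototypes.

For uniform presentation, Theorem 4 has the right order in $N$. Here $G(s,w)\ge d(s,w)/2$, so $\varepsilon\ge1/(8N)$ and the gap is at least $\theta/(8N^3)$. In the other direction take $f(u)=\sum_iu_i$. Then $\mathcal E_V(f_V)\le1$, so $\mathcal D(f)\le Z_{N+1}/Z_N\le1/(4N^2)$. Part (i) is exact in this case, and $f$ differs by at most $1/2$ from half the sum of $2N-1$ independent uniform variables. Its variance therefore has order $N$, and the gap has order $\theta/N^3$.

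We conclude with the learning curve of a naive subject, whose elements all begin with the same trace.

**Theorem 7.** (Learning Curve) *Let the stimuli be independent and uniform on $[0,1]$, let $N\ge2$, and let all traces start at 0. For $\theta T\ge1$, the ratio of*
$$\frac1T\,E\sum_{n=1}^T|s_n-U_n|\qquad\text{to}\qquad(\theta T)^{-1/3}+\frac1N$$
*lies between two positive absolute constants. The upper bound holds for every schedule of presentation.*

*Proof:* Call the expected sum $X$. On an interval $C=2g(s)$ between traces and $C=g(s)$ beyond them.

For the upper bound let $1\le k\le N/2$. In (5) put weight 2 on the midpoint of each of $k$ equal subintervals, and weight $N-2k$ on 0. Initially $\Phi_w\le4k^2$. By (4),
$$\Delta\Phi_w\le C-4\Big[g(s)-\frac1{2k}\Big]\le\frac2k-C.$$
Hence $X\le2T/k+4k^2/\theta$. Take $k=\min(\lfloor N/2\rfloor,\lfloor(\theta T)^{1/3}\rfloor)$.

For the lower bound put all the weight on 0. Then $\Phi_w=\int_0^1\nu(v)^2\,dv$, where $\nu(v)$ is the number of traces to the right of $v$. Initially $\Phi_w=0$, and (5) gives $\Delta\Phi_w\le C$. So on each of the first $T$ trials $E\Phi_w\le\theta X$, whence $E\,\nu(\tfrac12)\le\sqrt{2\theta X}$.

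The integral over $[\frac12,1]$ of the distance to the nearest trace is at least $1/[16(1+\nu(\frac12))]$. By Jensen's inequality,
$$X\ge\frac{T}{16\,[1+\min(N,\sqrt{2\theta X})]}.$$
Thus $X\ge T/(32N)$, and $\theta X(1+\sqrt{2\theta X})\ge\theta T/16$. Since $\theta T\ge1$, the latter makes $\theta X$ at least a constant times $(\theta T)^{2/3}$. Q.E.D.

The exact results of the last two sections depend on the space being resistive. For Euclidean stimuli of several dimensions we have proved only Theorem 2. We do not know whether some sampling axiom gives a comparison theorem with absolute constants on every bounded metric space.

## APPENDIX

We verify (F1)–(F4), all of which are classical. Fix a finite $V$ and a point $o\in V$. Let $\mathbf L$ be the matrix of the form $\mathcal E_V$ on functions vanishing at $o$. It is positive definite, and its inverse converts net currents into voltages. So $R(s,t)$ is the quadratic form of $\mathbf L^{-1}$ at $\delta_s-\delta_t$, with $\delta_o$ read as zero. It follows that
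$$\mathbf L^{-1}(s,t)=\tfrac12[R(o,s)+R(o,t)-R(s,t)].$$
This shows that $R$ determines the conductances. It also shows that the right side is a positive semidefinite kernel on $S$. Hence (F1) holds, and $\mathbf L^{-1}$ is the Gram matrix of the vectors $\xi(s)-\xi(o)$.

The determinant $W(V)$ is a fixed multiple of the squared volume of the simplex $\xi(V)$, so it does not depend on $o$. The formulas in (F3) are Jacobi's identities for complementary minors of $\mathbf L$ and $\mathbf L^{-1}$, with $o$ chosen among the points not removed.

The sum in (F4) is the trace of $\mathbf L\mathbf L^{-1}$. The voltage for a unit current from $s$ to $t$ has energy $R(s,t)$, and the pair $\{s,t\}$ alone contributes $c_V(s,t)R(s,t)^2$ to it. This gives the second statement. The third is the Cauchy–Schwarz inequality for the form $\mathcal E_V$.

Fact (F2) is trivial if $s\in u$, so let $s\notin u$. On any finite $V\supset u+s$, the function $\langle\eta,\xi(\cdot)\rangle$ is, up to a constant, the voltage when a unit current enters at $s$ and a current $p(t)$ leaves at each $t\in u$. On $V=u+s$, the function equal to $1/c_V(s)$ at $s$ and to 0 on $u$ has exactly these currents. So $g$ is well defined, vanishes on $u$, and has the stated value at $s$. In particular $\eta$ is orthogonal to all differences of points of $\xi(u)$, and $g(s)=\|\eta\|^2$ is the squared distance to their affine hull.

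For any other point $a$, take $V=u+s+a$. No current enters at $a$, so $g(a)$ is a weighted average of the values of $g$ on $u+s$. Hence $g(a)\ge0$.
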